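\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\AER}{\forall\exists\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\title{Solvability of the vertical tensor complementarity problem for all constant vectors is $\forall\exists\mathbb{R}$-complete in every order at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
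A pair of tensors is of type $VQ$ if its vertical tensor complementarity problem has a solution for all constant vectors. We determine how hard it is to recognize such pairs. First, we prove that surjectivity of rational homogeneous quadratic maps $\R^n\to\R^n$ is complete for $\AER$, the universal-existential theory of the reals, even for maps that vanish only at the origin. Next, we deduce that in every fixed order $m\ge3$ it is $\AER$-complete to recognize type $VQ$ among pairs of type $VR_0$, and to recognize $Q$-tensors among $R_0$-tensors. Pairs of type $VP$ are always of type $VQ$ in even order, whereas in odd order their recognition problem is again $\AER$-complete. Finally, for each $m\ge3$, we show that a subset of a cube is the set of parameters at which some affine family of $VR_0$ pairs is of type $VQ$ if and only if it is closed and semialgebraic.
\end{abstract}

\section{Introduction}

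A basic question about any complementarity problem is which data make it solvable for every constant vector. For a real tensor $\A$ of order $m$ and dimension $n$, and $q\in\R^n$, the tensor complementarity problem TCP$(\A,q)$ asks for $x\in\R^n$ with
\[
x\ge0,\qquad q+\A x^{m-1}\ge0,\qquad x^T(q+\A x^{m-1})=0 .
\]
The tensor $\A$ is a $Q$-tensor if a solution exists for all $q$. Song and Qi \cite{SQ} proved that $R$-tensors are $Q$-tensors, and that a nonnegative tensor is a $Q$-tensor exactly when its diagonal is positive. Wang, Huang and Bai \cite{WHB} added the exceptionally regular tensors. Gowda et al.\ \cite{GLQX,Gowda} showed that it suffices for $\A$ to be an $R_0$-tensor of nonzero degree.

Li and Wu \cite{LW} carried the generalized order linear complementarity problem \cite{GS} over to tensors. Given $\tilde\A=\{\A_1,\A_2\}$ and $\tilde q=\{q_1,q_2\}$, their vertical tensor complementarity problem VTCP$(\tilde\A,\tilde q)$ is the equation
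\begin{equation}\label{eq:vtcp}
(q_1+\A_1x^{m-1})\wedge(q_2+\A_2x^{m-1})=0 ,
\end{equation}
where $\wedge$ is the componentwise minimum. They say that $\tilde\A$ is of type $VQ$ if \eqref{eq:vtcp} is solvable for all $\tilde q$. They also introduced the type $VR_0$, which is equivalent to the boundedness of all solution sets, and its subclass $VP$. They proved that a pair of type $VR_0$ with nonzero degree is of type $VQ$. Yadav, Sharma and Palpandi \cite{YSP} obtained results of the same kind for the horizontal problem.

Outside special classes, all these conditions are only sufficient. One would like a necessary and sufficient condition of the usual form, namely that some explicit system has no solution, or that it has one. The case $\A_1=\A_2$, $m=3$ already asks which quadratic maps $\R^n\to\R^n$ are surjective. Bullo, Cort\'es, Lewis and Mart\'inez \cite{BCLM}, motivated by control theory, asked whether surjectivity of a quadratic map has a criterion that can be checked in polynomial time. Arutyunov and Zhukovskiy \cite{AZ} showed that it can be lost under arbitrarily small perturbations, as Kelly and Watson \cite{KW} had shown for the $Q$-property of matrices. As for complexity, many tensor problems are NP-hard \cite{HL} or complete for the existential theory of the reals \cite{SCM}. B\"urgisser and Cucker \cite{BC} proved that surjectivity is complete for the universal-existential level when the map is given by an arbitrary algebraic circuit. We know of no such classification for quadratic maps, for $Q$-tensors or for type $VQ$.

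We prove that all three problems are $\AER$-complete, the last two in every fixed order $m\ge3$. This remains true when all solution sets are bounded. In odd order it remains true for pairs of type $VP$, which in even order are always of type $VQ$. Thus the alternation ``for all $\tilde q$ there is $x$'' in the definition cannot be removed: no efficiently constructible condition of the usual form characterizes type $VQ$, unless $\exists\R=\forall\R=\AER$. The question of \cite{BCLM} has a negative answer unless $\mathrm P=\AER$, which would imply $\mathrm P=\mathrm{NP}$. We also obtain a statement that needs no complexity assumption: every closed semialgebraic subset of a cube is the $VQ$ locus of an affine family of $VR_0$ pairs of order $m$.

The usual way of lowering the degree by auxiliary equations does not work here, because every equation receives an arbitrary constant. Moreover the system is square, so it has no spare variables for an existential quantifier. We use two constructions to get round this. The first expresses polynomial inequalities through the absence of real eigenvalues, in a way that the constants in the new equations cannot disturb. The second makes a witness for the existential quantifier appear as the minimizer of a function, so that an approximate witness survives when the constants are perturbed.

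Section 2 fixes the notation and states the results that we quote. Section 3 gives the two constructions and treats quadratic maps. Section 4 contains the results on the VTCP and the TCP, and Section 5 concludes.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\one$ for the vector of ones. We identify $\CC$ with $\R^2$. For a real tensor $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$,
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in[n].
\]
Every homogeneous polynomial map $\R^n\to\R^n$ of degree $m-1$ has this form, so we specify tensors by their maps. Tensors are not assumed symmetric. A \emph{quadratic map} is always homogeneous and maps a space $\R^n$ to itself. It is \emph{nonsingular} if it vanishes only at $0$.

\begin{definition}[\cite{LW}]
The pair $\tilde\A=\{\A_1,\A_2\}$ is of
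\begin{enumerate}
\item type $VR_0$ if $\A_1x^{m-1}\wedge\A_2x^{m-1}=0$ only for $x=0$;
\item type $VP$ if for each $x\ne0$ there is $i$ with $(\A_1x^{m-1})_i(\A_2x^{m-1})_i>0$;
\item type $VQ$ if \eqref{eq:vtcp} is solvable for all $q_1,q_2\in\R^n$.
\end{enumerate}
\end{definition}

Type $VP$ implies type $VR_0$. A tensor $\A$ is an $R_0$-tensor if TCP$(\A,0)$ has only the zero solution.

Let $F:\R^n\to\R^n$ be continuous and positively homogeneous of positive degree, and let it vanish only at $0$. We write $\deg F$ for its Brouwer degree at $0$ on a ball centred at the origin; see \cite{Lloyd}. By Borsuk's theorem, $\deg F$ is odd if $F$ is odd.

\begin{lemma}\label{le:degree}
If $\deg F\ne0$, then every continuous map $F'$ for which $F'-F$ is bounded has a zero.
\end{lemma}
\begin{proof}
Since $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, the linear homotopy from $F$ to $F'$ has no zero on the boundary of a large ball. So $F'$ has nonzero degree on that ball.
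\end{proof}

A decision problem belongs to $\AER$ if it has a polynomial-time many-one reduction to deciding sentences
\[
\forall x\in\R^k\ \exists y\in\R^{k'}:\ \varphi(x,y),
\]
where $\varphi$ is a Boolean combination of polynomial equations and inequalities. Polynomials are written as expressions in the variables, binary integers and $+,-,\times$. Allowing only one kind of quantifier gives the classes $\exists\R$ and $\forall\R$, each of which consists of the complements of the problems in the other. The class $\AER$ contains both of them. It also contains the second level $\Pi_2^p$ of the polynomial hierarchy, and hence NP and coNP. We use the following theorem of Schaefer and \v Stefankovi\v c.

\begin{lemma}[\cite{SS}]\label{le:SS}
It is $\AER$-complete to decide, for a polynomial $f$ with integer coefficients, whether
\begin{equation}\label{eq:SS}
\forall x\in[0,1]^k\ \exists y\in[0,1]^{k'}:\ f(x,y)=0 .
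\end{equation}
\end{lemma}

In all our decision problems the order is fixed, the dimension is part of the input, and the coefficients are rational. We call a problem $\AER$-complete \emph{among} inputs of a certain kind if it lies in $\AER$ and there is a hardness reduction that produces only inputs of that kind.

\section{Quadratic maps with special structures}

We begin with a map whose surjectivity is governed by the spectrum of a matrix. The proof is the secular equation argument familiar from trust region subproblems \cite{MS}, applied to a matrix that need not be symmetric.

\begin{lemma}\label{le:eigen}
For a real $p\times p$ matrix $M$, define $T_M:\R^p\times\R\to\R^p\times\R$ by
\[
T_M(z,\tau)=\bigl(\tau z-Mz,\ \|z\|^2-\tau^2\bigr).
\]
If $M$ has a real eigenvalue, then $T_M$ is surjective. Otherwise $T_M$ omits the value $(0,1)$.
\end{lemma}
\begin{proof}
If $T_M(z,\tau)=(0,1)$, then $z\ne0$ and $Mz=\tau z$. This proves the second assertion.

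Let $\tau_0$ be the largest real eigenvalue of $M$, and fix $(a,c)\in\R^p\times\R$. For $\tau>\tau_0$ put
\[
z(\tau)=(\tau I-M)^{-1}a,\qquad \phi(\tau)=\|z(\tau)\|^2-\tau^2 .
\]
The function $\phi$ is continuous and tends to $-\infty$ as $\tau\to\infty$. If it takes the value $c$, we are done. If not, then $\phi<c$ on $(\tau_0,\infty)$, so $z(\tau)$ stays bounded as $\tau\downarrow\tau_0$. A cluster point $z_0$ satisfies $\tau_0z_0-Mz_0=a$ and $\|z_0\|^2-\tau_0^2\le c$. Adding to $z_0$ a suitable multiple of a real eigenvector for $\tau_0$ preserves the equation and turns the inequality into an equality.
\end{proof}

Next we express polynomial inequalities by the absence of real eigenvalues. Let $p_1,\dots,p_J$, $J\ge1$, be polynomials of degree at most $8$ in $w_2,\dots,w_N$. Regard them as functions on the hyperplane $w_1=1$ of $\R^N$, and put
\begin{equation}\label{eq:K}
K=\{w\in\R^N:\ w_1\ne0,\ p_i(w/w_1)>0\text{ for all }i\in[J]\}.
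\end{equation}
This set is invariant under multiplication by nonzero scalars. The matrix below is built from paths, as in Valiant's determinantal representations \cite{Valiant}.

\begin{lemma}\label{le:pencil}
There is a square matrix $M(w)$, whose entries are linear forms in $w$, that has no real eigenvalue if and only if $w\in K$.
\end{lemma}
\begin{proof}
By taking a block diagonal sum, it suffices to treat one polynomial $p$. Pad each monomial with factors $w_1$ and absorb its coefficient into the first factor. On $w_1=1$ we then have
\[
p=\sum_\alpha \ell_{\alpha,1}\ell_{\alpha,2}\cdots\ell_{\alpha,8}
\]
with linear forms $\ell_{\alpha,j}=\ell_{\alpha,j}(w)$. Consider vectors $v$ with coordinates $v_0$ and $v_{\alpha,j}$, $j\in[7]$, and write $v_{\alpha,0}=v_0$. Define the matrix $X=X(w)$ by
\[
(Xv)_{\alpha,j}=\ell_{\alpha,j}v_{\alpha,j-1}-w_1v_{\alpha,j},\qquad
(Xv)_0=-\sum_\alpha\ell_{\alpha,8}v_{\alpha,7},
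\]
and let
\[
M(w)=\begin{pmatrix}0&w_1I\\ X(w)&0\end{pmatrix}.
\]
If $w_1=0$, then $M(w)$ has the eigenvalue $0$. By homogeneity it remains to consider $w_1=1$. In that case a real number $\tau$ is an eigenvalue of $M(w)$ exactly when $\mu=\tau^2$ is an eigenvalue of $X$. For $\mu\ge0$, the equation $Xv=\mu v$ is equivalent to
\[
v_{\alpha,j}=\frac{\ell_{\alpha,1}\cdots\ell_{\alpha,j}}{(1+\mu)^j}\,v_0
\quad\text{for all }\alpha,j,\qquad
\bigl(\mu(1+\mu)^7+p(w)\bigr)v_0=0 .
\]
It has a nonzero solution for some $\mu\ge0$ if and only if $p(w)\le0$.
\end{proof}

\begin{proposition}\label{pr:test}
Let $P$ be a nonsingular quadratic map on $\R^N$, and let $K$ be given by \eqref{eq:K}. There is a nonsingular quadratic map $H$ that is surjective if and only if no fibre $P^{-1}(b)$ is contained in $K$. Moreover:
\begin{enumerate}
\item[(i)] for rational data, $H$ can be computed in polynomial time;
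\item[(ii)] if $P$ depends affinely on a parameter vector $\omega$, and the $p_i$ are polynomials of total degree at most $8$ in $(w_2,\dots,w_N,\omega)$, then $H$ can be chosen to depend affinely on $\omega$.
\end{enumerate}
\end{proposition}
\begin{proof}
With $M$ from Lemma \ref{le:pencil}, put
\begin{equation}\label{eq:H}
H(w,z,\tau)=\bigl(P(w),\ \tau z-M(w)z,\ \|z\|^2-\tau^2\bigr).
\end{equation}
At a zero of $H$ we have $w=0$, hence $\tau z=0$ and $\|z\|=|\tau|$. Thus $H$ is nonsingular.

If $P^{-1}(b)$ contains a point outside $K$, then $H$ takes every value $(b,a,c)$ by Lemma \ref{le:eigen}. If $P^{-1}(b)\subseteq K$, then $H$ omits $(b,0,1)$ by the same lemma.

Assertion (i) holds because each $p_i$ has at most $N^8$ monomials. For (ii), expand the $p_i$ into monomials in $(w_2,\dots,w_N,\omega)$, and in Lemma \ref{le:pencil} represent a factor $\omega_j$ by the linear form $\omega_jw_1$.
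\end{proof}

The following example illustrates \eqref{eq:H}. It shows the kind of instability found in \cite{AZ}.

\begin{example}
Let $P$ be complex squaring and $M(w)=w_1\left(\begin{smallmatrix}0&1\\ \omega&0\end{smallmatrix}\right)$. Then
\[
H=\bigl(w_1^2-w_2^2,\ \ 2w_1w_2,\ \ \tau z_1-w_1z_2,\ \ \tau z_2-\omega w_1z_1,\ \ z_1^2+z_2^2-\tau^2\bigr)
\]
is nonsingular for every real $\omega$. For $\omega\ge0$ every $M(w)$ has a real eigenvalue, so $H$ is surjective. For $\omega<0$ it omits $(1,0,0,0,1)$.
\end{example}

It remains to encode \eqref{eq:SS} in the fibres of a nonsingular quadratic map. We first put the sentence in a normal form.

\begin{definition}
Let $\varepsilon>0$. A polynomial map $g:\R^l\to\R^r$ of degree at most two, not necessarily homogeneous, is \emph{$\varepsilon$-admissible} if $l$ is even, $g_r(y)=\varepsilon(\|y\|^2-1)$, and the absolute values of all the coefficients of $g$ have sum at most $1/(16r)$.
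\end{definition}

In particular $\varepsilon\le1/16$.

\begin{lemma}\label{le:normal}
For each real polynomial $f$ on $\R^k\times\R^{k'}$ there are $\varepsilon>0$ and a map $g:\R^l\to\R^r$, with $r>k$, such that the following holds for every $x\in[0,1]^k$. The map $g-(\varepsilon x,0)$ is $\varepsilon$-admissible, and
\[
(\varepsilon x,0)\in g(\R^l)\iff f(x,y)=0\text{ for some }y\in[0,1]^{k'} .
\]
If $f$ has integer coefficients, rational $\varepsilon$ and $g$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Introduce unknowns $x_i'$, $y_j$, $y_j'$, and one unknown for each subexpression of $f(x',y)$. The first $k$ equations are $x_i'=x_i$. The remaining equations have right-hand side zero. They are $(y_j')^2-y_j(1-y_j)=0$, the equations of degree at most two that define the subexpressions, and the equation saying that the whole expression vanishes. This system is solvable exactly when $f(x,\cdot)$ has a zero in $[0,1]^{k'}$.

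For $x\in[0,1]^k$ all its solutions have norm at most some positive integer $\rho$. If $f$ has integer coefficients, we can take $\rho$ of polynomial bit length, since every subexpression is at most exponential in its length on the cube. Add one or two slack unknowns so that the vector $v$ of all unknowns has even length $l$, and add the last equation $\|v\|^2/\rho^2-1=0$. This does not change solvability. Take $v/\rho$ as the new unknown, and let $g$ be $\varepsilon$ times the vector of left-hand sides. Finally, choose $\varepsilon$ so small that the coefficient sum of $g$, plus $k\varepsilon$, is at most $1/(16r)$.
\end{proof}

Fix an $\varepsilon$-admissible map $g$. Let $G_j(u_1,y)$ be the quadratic form with $G_j(1,y)=g_j(y)$. We use the variables
\[
w=(u,\lambda,t,y,s)\in\CC\times\CC^r\times\R\times\R^l\times\R ,
\]
whose first real coordinate is $w_1=u_1=\re u$. Define the quadratic map $P=(P_0,P_1,\dots,P_r,P_{\mathrm t},P_{\mathrm y},P_{\mathrm s})$ on this space by
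\begin{equation}\label{eq:P}
\begin{aligned}
P_0&=u^2,\\
P_j&=\lambda_j^2-G_j(u_1,y),\qquad j\in[r],\\
P_{\mathrm t}&=t^2-\|y\|^2-s^2,\\
P_{\mathrm y}&=2ty+\sum_{j=1}^r(\re\lambda_j-u_1)\nabla_yG_j(u_1,y),\\
P_{\mathrm s}&=2ts .
\end{aligned}
\end{equation}

\begin{lemma}\label{le:P}
The map $P$ is nonsingular and surjective.
\end{lemma}
\begin{proof}
On a space $\R\times\R^p$ of even dimension, consider $S(t,v)=(t^2-\|v\|^2,2tv)$. It satisfies $\|S(t,v)\|=t^2+\|v\|^2$. The point $(1,0)$ has the two preimages $(\pm1,0)$, where the Jacobian matrices are $\pm2I$. Both have positive determinant, so $\deg S=2$. For $p=1$, the map $S$ is complex squaring.

Write $P=B+E$, where $E$ collects the terms containing the $G_j$. Since $l$ is even, $B$ is a product of $r+2$ maps of the form $S$. Hence $\deg B=2^{r+2}$, and $\|B(w)\|\ge(r+2)^{-1/2}$ for $\|w\|=1$. Let $\gamma\le1/(16r)$ be the coefficient sum of $g$. For $\|w\|=1$ we have
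\[
\sum_j|G_j|\le\gamma,\qquad \sum_j\|\nabla_yG_j\|\le2\gamma,\qquad |\re\lambda_j-u_1|\le2 .
\]
Therefore $\|E(w)\|\le5\gamma<(r+2)^{-1/2}$. So $B+\kappa E$ is nonsingular for $0\le\kappa\le1$, and $\deg P=2^{r+2}$. Lemma \ref{le:degree} gives surjectivity.
\end{proof}

Now fix an integer $k$ with $0\le k<r$. For a value $b=(b_0,b_1,\dots,b_r,b_{\mathrm t},b_{\mathrm y},b_{\mathrm s})$ of $P$, put
\begin{gather*}
\beta=(1-b_1,\dots,1-b_r)\in\CC^r,\qquad
\xi=(\re\beta_1,\dots,\re\beta_k,0,\dots,0)\in\R^r,\\
\nu=(\beta-\xi,\ b_{\mathrm t}+6,\ b_{\mathrm y},\ b_{\mathrm s}).
\end{gather*}
These are affine functions of $b$. The vector $\xi$ carries the universally quantified variables, and $\nu$ measures how far $b$ is from its intended form. Let $C=5(r+8)$. Let $K$ be the set \eqref{eq:K} defined on the hyperplane $u_1=1$ by the inequalities
\begin{gather}
0<\xi_i<\varepsilon\quad(i\in[k]),\qquad C^2\|\nu\|^2<\varepsilon^4,\label{eq:K1}\\
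\|g(y)-\xi\|^4>C^2\|\nu\|^2,\label{eq:K2}
\end{gather}
in which $\xi$ and $\nu$ are evaluated at $b=P(w)$. They have degree at most $8$ in $w$.

\begin{proposition}\label{pr:fibre}
No fibre of $P$ is contained in $K$ if and only if
\begin{equation}\label{eq:cover}
[0,\varepsilon]^k\times\{0\}\subseteq g(\R^l).
\end{equation}
\end{proposition}
\begin{proof}
Suppose that \eqref{eq:cover} fails. Since $g_r(y)=0$ forces $\|y\|=1$, the set of $x\in\R^k$ with $(x,0)\in g(\R^l)$ is compact. It therefore misses a point $x$ of the open cube $(0,\varepsilon)^k$. Choose $b$ with $b_0=1$, $\xi=(x,0)$ and $\nu=0$. If $P(w)=b$, then $u=\pm1$. Both $P$ and $K$ are invariant under $w\mapsto-w$, so we may assume $u=1$. Then \eqref{eq:K1} holds, and \eqref{eq:K2} holds because $g(y)\ne\xi$. Hence $P^{-1}(b)\subseteq K$.

Conversely, assume \eqref{eq:cover}, and suppose that $P^{-1}(b)\subseteq K$ for some $b$. The fibre is nonempty by Lemma \ref{le:P}. After multiplying $b$ by a positive number, we may assume that it contains a point with $u_1=1$. Thus $b_0=u^2$ for some $u$ with $\re u=1$, and $b$ satisfies \eqref{eq:K1}. We keep this $u$ and construct a point of the fibre that violates \eqref{eq:K2}.

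\emph{Step 1: solving all equations except $P_{\mathrm y}=b_{\mathrm y}$.}
Let $\|y\|\le2$. Then $|g_j(y)|\le1/4$, while $|\xi_j|\le1/16$ and $\|\nu\|\le1/16$. So $g_j(y)-\beta_j$ and $g_j(y)-\xi_j$ lie in the disc $D=\{\zeta\in\CC:|\zeta|\le1/2\}$. Using principal square roots, define $\lambda_j(y)$ and real functions $s(a)$, $t(a)$ by
\[
\lambda_j(y)=\sqrt{1+g_j(y)-\beta_j},\qquad
s(a)+\mathrm i\,t(a)=\sqrt{-b_{\mathrm t}-a+\mathrm i\,b_{\mathrm s}}\quad(0\le a\le4).
\]
The last radicand has real part greater than $1$, because $|b_{\mathrm t}+6|\le\|\nu\|$. Hence $s$ and $t$ are continuous, $s(a)\ge1$, and
\begin{equation}\label{eq:t}
|t(a)|=\frac{|b_{\mathrm s}|}{2s(a)}\le\frac{\|\nu\|}{2}.
\end{equation}
The point $w(y)=\bigl(u,\lambda(y),t(\|y\|^2),y,s(\|y\|^2)\bigr)$ satisfies every equation of $P(w)=b$ except possibly $P_{\mathrm y}(w)=b_{\mathrm y}$.

\emph{Step 2: the remaining equation is a gradient equation.}
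On $D$ let
\[
h(\zeta)=\tfrac23\bigl((1+\zeta)^{3/2}-1\bigr)-\zeta,\qquad\text{so that}\qquad
h'(\zeta)=\sqrt{1+\zeta}-1=\frac{\zeta}{1+\sqrt{1+\zeta}} .
\]
Then $|h'|\le1/2$ on $D$. For real $\zeta\in D$ we have $h''(\zeta)\ge2/5$. As $h(0)=h'(0)=0$, this gives $h(\zeta)\ge\zeta^2/5$ for such $\zeta$. On the ball $\|y\|\le2$ define
\begin{align*}
\Phi(y)&=\sum_{j=1}^r\re h\bigl(g_j(y)-\beta_j\bigr)+\int_0^{\|y\|^2}t(a)\,da-b_{\mathrm y}^Ty,\\
\Phi_0(y)&=\sum_{j=1}^r h\bigl(g_j(y)-\xi_j\bigr).
\end{align*}
For $\|y\|<2$, differentiation gives
\begin{equation}\label{eq:grad}
\nabla\Phi(y)=\sum_{j=1}^r\bigl(\re\lambda_j(y)-1\bigr)\nabla g_j(y)+2t(\|y\|^2)\,y-b_{\mathrm y}
=P_{\mathrm y}(w(y))-b_{\mathrm y}.
\end{equation}
The bounds on $h$ and \eqref{eq:t} show that, on the whole ball,
\begin{equation}\label{eq:est}
\Phi_0(y)\ge\frac15\|g(y)-\xi\|^2,\qquad
|\Phi(y)-\Phi_0(y)|\le\Bigl(\frac r2+2+2\Bigr)\|\nu\| .
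\end{equation}

\emph{Step 3: minimizing.}
By \eqref{eq:cover} there is $y^*$ with $g(y^*)=\xi$. Since $\xi_r=0$, it has $\|y^*\|=1$, and $\Phi_0(y^*)=0$. Let $\bar y$ minimize $\Phi$ on the ball $\|y\|\le2$. From $\Phi(\bar y)\le\Phi(y^*)$ and \eqref{eq:est} we get $\Phi_0(\bar y)\le(r+8)\|\nu\|$, and therefore
\begin{equation}\label{eq:res}
\|g(\bar y)-\xi\|^2\le C\|\nu\|<\varepsilon^2 .
\end{equation}
The last coordinate of $g(\bar y)-\xi$ is $\varepsilon(\|\bar y\|^2-1)$, so $\|\bar y\|^2<2$. Thus $\bar y$ is an interior minimizer, and \eqref{eq:grad} gives $P(w(\bar y))=b$. But $w(\bar y)$ has $u_1=1$ and, by \eqref{eq:res}, violates \eqref{eq:K2}. It is a point of the fibre outside $K$, which is a contradiction.
\end{proof}

Combining the two propositions settles the case of quadratic maps.

\begin{theorem}\label{th:quad}
Deciding whether a quadratic map $H:\R^n\to\R^n$ is surjective is $\AER$-complete, even among nonsingular maps.
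\end{theorem}
\begin{proof}
Surjectivity is the sentence $\forall b\,\exists x:H(x)=b$, so the problem lies in $\AER$. Given a sentence \eqref{eq:SS}, compute $\varepsilon$ and $g$ by Lemma \ref{le:normal}. The map $g$ is $\varepsilon$-admissible, and \eqref{eq:SS} is equivalent to \eqref{eq:cover}. The map \eqref{eq:P} and the polynomials in \eqref{eq:K1} and \eqref{eq:K2} have bounded degree, so they can be expanded in polynomial time. By Lemma \ref{le:P} and Propositions \ref{pr:test} and \ref{pr:fibre}, we obtain in polynomial time a nonsingular quadratic map that is surjective exactly when \eqref{eq:SS} is true. Lemma \ref{le:SS} completes the proof.
\end{proof}

\section{Solvability of the VTCP}

We now pass from quadratic maps to complementarity problems of any order. This takes two lemmas.

\begin{lemma}\label{le:vtcp}
Fix $m\ge3$. To each nonsingular quadratic map $H$ on $\R^n$ one can assign a pair $\tilde\A$ of order $m$ and type $VR_0$ that is of type $VQ$ if and only if $H$ is surjective. If $m$ is odd, then $\A_1=\A_2$ and $\tilde\A$ is of type $VP$. The assignment is affine in $H$ and computable in polynomial time.
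\end{lemma}
\begin{proof}
Let $m$ be odd. Put $\A_1x^{m-1}=\A_2x^{m-1}=\|x\|^{m-3}H(x)$. This is a polynomial map that vanishes only at $0$, so the pair is of type $VP$. Equation \eqref{eq:vtcp} reads $\|x\|^{m-3}H(x)=-(q_1\wedge q_2)$. By homogeneity, the map on the left has the same image as $H$.

Let $m$ be even. In the variables $(x,s)\in\R^n\times\R^n$, define the rows of the two maps, for $i\in[n]$, as follows:
\[
\begin{array}{c|cc}
&\A_1&\A_2\\ \hline
\text{row }i&(\one^Ts)^{m-3}H_i(x)&(\one^Ts)^{m-3}H_i(x)\\
\text{row }n+i&(s_i-x_i)^{m-1}&(s_i+x_i)^{m-1}
\end{array}
\]
Given $\tilde q$, let $a_i$ and $c_i$ be the real $(m-1)$th roots of $-(q_1)_{n+i}$ and $-(q_2)_{n+i}$. Let $b$ consist of the first $n$ coordinates of $-(q_1\wedge q_2)$. Since $m-1$ is odd, \eqref{eq:vtcp} is equivalent to
\begin{equation}\label{eq:even}
s_i=s_i(x):=\max\{a_i+x_i,\ c_i-x_i\}\quad(i\in[n]),\qquad (\one^Ts)^{m-3}H(x)=b .
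\end{equation}
For $a=c=0$ this says $s_i=|x_i|$ and $(\sum_i|x_i|)^{m-3}H(x)=b$. Hence the pair is of type $VR_0$, and if it is of type $VQ$, then $H$ is surjective.

Conversely, let $H$ be surjective and let $a,b,c$ be arbitrary. If $b=0$, then $x=0$, $s=s(0)$ solves \eqref{eq:even}. Otherwise choose $\bar x\ne0$ with $H(\bar x)=b$. The continuous function $\kappa\mapsto\kappa^2(\one^Ts(\kappa\bar x))^{m-3}$ vanishes at $0$ and tends to $+\infty$ as $\kappa\to+\infty$. It takes the value $1$ at some $\kappa$, and then $x=\kappa\bar x$, $s=s(x)$ solves \eqref{eq:even}.
\end{proof}

\begin{lemma}\label{le:tcp}
Fix $m\ge3$. Let $H$ be a nonsingular quadratic map on $\R^n$, and let $c$ be at least the sum of the absolute values of its coefficients. One can assign to $(H,c)$ an $R_0$-tensor $\A$ of order $m$ and dimension $n+1$ that is a $Q$-tensor if and only if $H$ is surjective. The assignment is affine in $(H,c)$ and computable in polynomial time.
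\end{lemma}
\begin{proof}
For $y\in\R^{n+1}$ put $x_i=y_i-y_{n+1}$, $i\in[n]$, and define
\begin{gather*}
\hat H(x)=\bigl(H(x),-\one^TH(x)\bigr),\qquad
\phi(y)=(\one^Ty)^2-(4n^2+c)\|x\|^2,\\
F(y)=\hat H(x)+\phi(y)\one,\qquad
\A y^{m-1}=(\one^Ty)^{m-3}F(y).
\end{gather*}
The map $y\mapsto y'=(\one^Ty)^{(m-3)/2}y$ is a bijection of the nonnegative orthant that preserves each ray, and $\A y^{m-1}=F(y')$. So it is enough to treat $m=3$.

The coordinates of $\hat H(x)$ have sum zero, and each is at most $c\|x\|^2$ in absolute value. If $y\ge0$ has a zero coordinate, then each of its other $n$ coordinates is at most $2\|x\|$. Consequently
\begin{equation}\label{eq:bd}
\phi(y)\le-c\|x\|^2\quad\text{on the boundary of the orthant,}
\end{equation}
and $\phi(y)<0$ there unless $y=0$.

Write $q=-\hat b-a\one$, where $\hat b=(b,-\one^Tb)$, $b\in\R^n$ and $a\in\R$. Let $y$ solve TCP$(\A,q)$. Summing the inequalities $F(y)+q\ge0$ gives $\phi(y)\ge a$. Suppose that $a>0$, or that $a=0$ and $y\ne0$. Then $y$ is not on the boundary, so $F(y)+q=0$, that is, $H(x)=b$ and $\phi(y)=a$. Taking $a=1$ shows that $H$ is surjective if $\A$ is a $Q$-tensor. For $q=0$, a nonzero solution would have $x=0$ and then $\one^Ty=0$, which is impossible. So $\A$ is an $R_0$-tensor.

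Conversely, let $H$ be surjective. If $q\ge0$, then $y=0$ is a solution. Otherwise $q_i<0$ for some $i$. Choose $x$ with $H(x)=b$. Then $a>-\hat b_i\ge-c\|x\|^2$. The points $y\ge0$ that give this $x$ form a half-line in direction $\one$, starting on the boundary of the orthant. By \eqref{eq:bd}, $\phi<a$ at its starting point, and $\phi\to+\infty$ along it. At a point where $\phi(y)=a$ we have $F(y)+q=0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
For every fixed order $m\ge3$:
\begin{enumerate}
\item[(i)] deciding whether a pair is of type $VQ$ is $\AER$-complete, even among pairs of type $VR_0$;
\item[(ii)] deciding whether a tensor is a $Q$-tensor is $\AER$-complete, even among $R_0$-tensors.
\end{enumerate}
\end{theorem}
\begin{proof}
Both definitions are universal-existential sentences of polynomial length. Hardness follows from Theorem \ref{th:quad} and Lemmas \ref{le:vtcp} and \ref{le:tcp}.
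\end{proof}

The types $VR_0$, $VE$ and $VP$ of \cite{LW}, like the class of $R$-tensors, are defined by universal formulas. The semi-positive type is defined by an existential formula. The next corollary concerns all conditions of these two forms.

\begin{corollary}\label{co:criterion}
Fix $m\ge3$. The problems in Theorems \ref{th:quad} and \ref{th:main} are $\Pi_2^p$-hard. Suppose that one can construct, in time polynomial in $n$, a formula in the tensor entries that characterizes type $VQ$ among pairs of type $VR_0$, order $m$ and dimension $n$. If these formulas are all existential, or all universal, then $\exists\R=\forall\R=\AER$. The same holds for $Q$-tensors among $R_0$-tensors.
\end{corollary}
\begin{proof}
The first assertion follows from $\Pi_2^p\subseteq\AER$. Substituting the output of our reduction into the formula gives $\AER\subseteq\exists\R$ or $\AER\subseteq\forall\R$. In either case one of $\exists\R$ and $\forall\R$ contains the other. Taking complements shows that they are equal, and hence both equal $\AER$.
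\end{proof}

For type $VP$, the answer depends on the parity of the order. The even case is a standard use of Borsuk's theorem; compare \cite{YSP} for the horizontal problem.

\begin{theorem}\label{th:parity}
Fix $m\ge3$.
\begin{enumerate}
\item[(i)] If $m$ is even, every pair of type $VP$ is of type $VQ$.
\item[(ii)] If $m$ is odd, deciding type $VQ$ is $\AER$-complete among pairs of type $VP$, even among those with $\A_1=\A_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) follows from Theorem \ref{th:quad} and Lemma \ref{le:vtcp}. For (i), write $F(x)=\A_1x^{m-1}$ and $G(x)=\A_2x^{m-1}$. For each $x\ne0$ there is $i$ such that $F_i(x)$ and $G_i(x)$ have the same strict sign. So the linear homotopy from $F$ to $F\wedge G$ vanishes only at $x=0$. Since $F$ is odd, $\deg(F\wedge G)=\deg F$ is odd. The left side of \eqref{eq:vtcp} differs from $F\wedge G$ by a bounded map, so Lemma \ref{le:degree} applies.
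\end{proof}

\begin{example}
The simplest pair of type $VP$ that is not of type $VQ$ has $n=1$, $m=3$ and $\A_1x^2=\A_2x^2=x^2$. For $q_1=q_2=1$, equation \eqref{eq:vtcp} becomes $x^2+1=0$. Here $\A_2$ is an $R$-tensor. Thus \cite[Theorem 4.4]{LW}, which infers type $VQ$ from type $VR_0$ and the $R$-property of $\A_2$, needs an additional hypothesis. We do not use that theorem.
\end{example}

\begin{remark}
In contrast with Corollary \ref{co:criterion}, \emph{unique} solvability for all $\tilde q$ is a universal condition. It is equivalent to the type strong $VP$ of \cite{LW}, which requires, with $F$ and $G$ as above,
\[
\max_i\,(F_i(x)-F_i(y))(G_i(x)-G_i(y))>0\quad\text{for all }x\ne y .
\]
Indeed, this condition allows at most one solution \cite[Lemma 4.1]{LW}. Taking $y=0$ and $y=-x$ shows that it implies type $VP$ and even order, so a solution exists by Theorem \ref{th:parity}(i). If it fails at $x\ne y$, then both points solve \eqref{eq:vtcp} for $q_1=-(F(x)\wedge F(y))$ and $q_2=-(G(x)\wedge G(y))$.
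\end{remark}

Our last theorem describes how type $VQ$ can sit inside type $VR_0$. Apart from the two evident restrictions, there are none.

\begin{theorem}\label{th:univ}
Fix $m\ge3$ and let $\Sigma\subseteq[0,1]^k$. The following are equivalent.
\begin{enumerate}
\item[(i)] The set $\Sigma$ is closed and semialgebraic.
\item[(ii)] In some dimension there are real pairs $\tilde\A(\omega)$ of order $m$, depending affinely on $\omega\in[0,1]^k$ and all of type $VR_0$, such that $\tilde\A(\omega)$ is of type $VQ$ exactly for $\omega\in\Sigma$.
\item[(iii)] In some dimension there are real $R_0$-tensors $\A(\omega)$ of order $m$, depending affinely on $\omega\in[0,1]^k$, such that $\A(\omega)$ is a $Q$-tensor exactly for $\omega\in\Sigma$.
\end{enumerate}
If $m$ is odd, the pairs in (ii) can be chosen of type $VP$.
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i). The set $\Sigma$ is semialgebraic by the Tarski--Seidenberg theorem. Let $\omega^j\in\Sigma$ converge to $\omega$, fix $\tilde q$, and let $x^j$ solve VTCP$(\tilde\A(\omega^j),\tilde q)$. Suppose that $\|x^j\|\to\infty$ along a subsequence. Dividing \eqref{eq:vtcp} by $\|x^j\|^{m-1}$ and passing to a limit gives a unit vector that contradicts type $VR_0$ of $\tilde\A(\omega)$. So the $x^j$ are bounded, and a cluster point solves VTCP$(\tilde\A(\omega),\tilde q)$. Hence $\omega\in\Sigma$. The proof of (iii)$\Rightarrow$(i) is the same.

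(i)$\Rightarrow$(ii) and (iii). By the finiteness theorem \cite[Theorem 2.7.2]{BCR}, a closed semialgebraic set is a finite union of finite intersections
\[
\Sigma=\bigcup_i\bigcap_j\{\omega:f_{ij}(\omega)\ge0\}
\]
with polynomials $f_{ij}$. Scale them so that $|f_{ij}|\le1$ on the cube, and put
\[
f(\omega,y)=\prod_i\sum_j\bigl(f_{ij}(\omega)-y_{ij}\bigr)^2 .
\]
A point $\omega$ of the cube lies in $\Sigma$ exactly when $f(\omega,y)=0$ for some $y$ with all $y_{ij}\in[0,1]$. Lemma \ref{le:normal} gives $\varepsilon$-admissible maps $g^\omega=g-(\varepsilon\omega,0)$ such that $\omega\in\Sigma$ if and only if $0\in g^\omega(\R^l)$.

Apply Proposition \ref{pr:fibre} to $g^\omega$, with $0$ in place of the integer $k$ there. The map \eqref{eq:P} is affine in $\omega$. On $u_1=1$, the inequalities \eqref{eq:K1} and \eqref{eq:K2} have total degree at most $8$ in $(w,\omega)$. By Proposition \ref{pr:test}(ii), there is an affine family of nonsingular quadratic maps $H^\omega$ that are surjective exactly for $\omega\in\Sigma$. Now apply Lemma \ref{le:vtcp}, or Lemma \ref{le:tcp} with one constant $c$ for the whole cube.
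\end{proof}

All members of such a family are homotopic through pairs of type $VR_0$. Therefore neither the degree nor any other invariant of such homotopies separates the parameters in $\Sigma$ from those outside it.

\section{Conclusions}

For every fixed order $m\ge3$, solvability of the VTCP or the TCP for all constant vectors is $\AER$-complete, even when all solution sets are bounded. For pairs of type $VP$, solvability is automatic in even order and $\AER$-complete in odd order. In affine families of $VR_0$ pairs over a cube, the $VQ$ locus can be any closed semialgebraic set. The hardness and universality results all come from one construction of nonsingular quadratic maps, which also determines the complexity of their surjectivity. Our reductions do not cover matrices ($m=2$) or symmetric tensors.

\end{document}
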